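# Optimal moment inequalities and limit theorems for ρ-mixing curves, with application to the wavelet estimator in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motivated by regression with replicated observations, we study sums of ρ-mixing random elements under Ibragimov's condition $\sum_h\rho(2^h)<\infty$. We prove a Hoffmann-Jørgensen inequality in every separable Banach space. For centered real variables it gives Rosenthal's inequality of every order $q\ge2$, for which Shao's classical bound needs $\sum_h\rho^{2/q}(2^h)<\infty$. No condition on the mixing rate weaker than Ibragimov's suffices. In Lebesgue, Sobolev and Besov spaces with indices in $[1,\infty)$, the moments of centered sums are dominated by those of independent sums. In a nonzero separable Banach lattice, a given mixing rate implies the central limit theorem for all centered, strictly stationary, square integrable sequences if and only if the lattice has type 2 and the rate satisfies Ibragimov's condition. The law of the iterated logarithm then holds as well. For stationary error curves with a square integrable Hölder norm, and with negligible bias, we deduce the asymptotic normality in $C[0,1]$ and the exact strong uniform rate of the linear wavelet estimator.

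**Keywords:** nonparametric regression model; wavelet; ρ-mixing; Rosenthal inequality; Banach lattice; central limit theorem

## 1 Introduction

Suppose that $m$ curves are recorded at common design points $0\le x_1\le\dots\le x_n\le1$:

$$Y^{(j)}(x_i)=g(x_i)+e^{(j)}(x_i),\qquad 1\le i\le n,\ 1\le j\le m. \tag{1.1}$$

The function $g$ is unknown and the error curves $e^{(j)}$ have mean zero. Hart and Wehrly [1] treated uncorrelated units, and Fraiman and Iribarren [2] allowed dependence between them. Zhou, Lin and Yin [3] introduced a linear wavelet estimator. They proved its consistency, a strong rate and pointwise asymptotic normality for φ-mixing and for ρ-mixing units.

A statement about the whole estimated curve concerns a sum $S_m=X_1+\dots+X_m$ in a function space. For such sums the two mixing conditions have not been on an equal footing, as the two halves of Lemma 3.4 in [3] already show. Under φ-mixing one can condition on the past at a first passage time. In this way Peligrad [4] extended the inequality of Hoffmann-Jørgensen [5], which is the basic tool for independent sums in Banach spaces. That argument does not work under ρ-mixing, which gives no uniform control of probabilities conditioned on rare events.

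For a sequence $\{X_j,j\ge1\}$ of random elements, put $\mathcal F_a^b=\sigma(X_j,a\le j\le b)$ and

$$\rho(l)=\sup\big\{|\operatorname{corr}(U,V)|:\ a\ge1,\ U\in L^2(\mathcal F_1^a),\ V\in L^2(\mathcal F_{a+l}^\infty)\big\}.$$

On the real line, Ibragimov [6] proved the central limit theorem (CLT) for strictly stationary sequences with finite variance under the condition

$$\sum_{h\ge0}\rho(2^h)<\infty . \tag{1.2}$$

Bradley [7] showed that this condition is essentially sharp. For moments of order $q>2$, the standard tool is the inequality of Shao [8]. It carries the factor $\exp\{C\sum_{h\le\log_2m}\rho^{2/q}(2^h)\}$, so it has Rosenthal's form only when

$$\sum_{h\ge0}\rho^{2/q}(2^h)<\infty . \tag{1.3}$$

Utev and Peligrad [9] obtained Rosenthal's inequality under interlaced mixing, which does not follow even from exponential ρ-mixing [10]. Merlevède and Peligrad [11] gave versions with additional projective terms.

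For independent, identically distributed elements of a Banach space, a finite second moment implies the CLT exactly when the space has type 2 [12]. Kuelbs and Philipp [13] studied φ-mixing elements. Dette, Kokot and Aue [14] proved a CLT in the uniform norm for φ-mixing curves with regular paths and more than two moments. The work closest to ours is that of Cuny [15]. He proved the CLT and the law of the iterated logarithm (LIL) under Maxwell–Woodroofe conditions in a class of spaces that includes $L^p$. His results cover (1.2) in Hilbert space. In $L^p$ with $p>2$, checking his condition by interpolation leads back to (1.3) with $q=p$.

We show that the loss from (1.2) to (1.3) is unnecessary. Under (1.2), the Hoffmann-Jørgensen inequality holds in every separable Banach space, and Rosenthal's inequality holds for every $q\ge2$. We then determine all pairs consisting of a separable Banach lattice and a mixing rate for which a second moment implies the CLT. Up to renorming, lattices include every function space with an unconditional wavelet basis.

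The main idea is to use two passage times, one read from the left and one from the right. The set of their possible positions is a triangle, which we cut into dyadic squares. Decompositions of this kind are familiar in harmonic analysis; see Christ and Kiselev [16]. All the squares of side $2^h$ together cost only $2\rho(2^h)$, and this produces exactly the series (1.2).

Section 2 defines the estimator and states the results. Section 3 proves them, and Section 4 describes their limits.

## 2 Estimators and main results

Take $0=s_0\le\dots\le s_n=1$ with $x_i\in[s_{i-1},s_i]$. Let $A_i=(s_{i-1},s_i]$, except that $A_1$ is extended to $-\infty$ and $A_n$ to $+\infty$. For a scaling function $\phi$ and an integer $k\ge0$, set

$$E_k(x,s)=2^k\sum_{l\in\mathbb Z}\phi(2^kx-l)\phi(2^ks-l),\qquad 
\hat g_{m,n}(x)=\frac1m\sum_{j=1}^m\sum_{i=1}^nY^{(j)}(x_i)\int_{A_i}E_k(x,s)\,ds .$$

This is the estimator of [3], apart from the extension of the end cells. The extension removes the boundary bias and matters only within $O(2^{-k})$ of the endpoints. Put $\delta=2^{-k}+\max_i(s_i-s_{i-1})$.

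Throughout, $B$ is a real separable Banach space and the $X_j$ are $B$-valued. For an interval of integers $I$, let $S_I=\sum_{j\in I}X_j$. Define

$$M_m=\max_{j\le m}\|S_j\|,\qquad R_m=\max_{I\subset[1,m]}\|S_I\|,\qquad D_m=\max_{j\le m}\|X_j\|,$$

so that $M_m\le R_m\le2M_m$. A star, as in $S_m^*$, refers to independent elements $X_j^*$ with the same marginal laws as the $X_j$. Constants $C$ never depend on $m$.

A *rate* is a nonincreasing function $r:\{1,2,\dots\}\to[0,1]$. A sequence *has rate* $r$ if $\rho(l)\le r(l)$ for all $l$. This property is preserved when measurable functions are applied to the individual terms.

A centered stationary sequence *satisfies the CLT* if $m^{-1/2}S_m$ converges in distribution in $B$ to a centered Gaussian element, possibly degenerate. It *satisfies the LIL* if

$$\limsup_{m\to\infty}\frac{\|S_m\|}{\sqrt{2m\log\log m}}=\sup_{f\in B^*,\,\|f\|\le1}\sigma(f)<\infty\quad\text{a.s.},\qquad \sigma^2(f)=\lim_m\frac{Ef(S_m)^2}{m}.$$

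The following assumptions will be used.

- A1. $\{X_j\}$ has a rate $r$ with $\sum_{h\ge0}r(2^h)<\infty$. We write $\varepsilon_h=2\sum_{l\ge h}r(2^l)$.
- A2. (i) $E\|X_j\|<\infty$ and $EX_j=0$; (ii) $\{X_j\}$ is strictly stationary.
- A3. As a sequence in $C[0,1]$, $\{e^{(j)}\}$ satisfies (A1) and (A2). Moreover $E\|e^{(1)}\|_{(\alpha)}^2<\infty$ for some $0<\alpha\le1$, where $\|u\|_{(\alpha)}=\|u\|_\infty+\sup_{x\ne y}|u(x)-u(y)|/|x-y|^\alpha$.
- A4. $\phi$ is continuous and compactly supported, $\int\phi=1$, and $\sum_l\phi(x-l)=1$ for all $x$.
- A5. $\|g\|_{(\gamma)}<\infty$ for some $0<\gamma\le1$, and the design and $k$ depend on $m$ in such a way that $m^{1/2}\delta^\gamma\to0$.

**Remark 2.1** Condition (A1) allows $\rho(l)=O((\log l)^{-a})$ for any $a>1$. At this rate, (1.3) is guaranteed only for $q<2a$. Since $\rho\le2\varphi^{1/2}$, (A1) also covers φ-mixing with $\sum_h\varphi^{1/2}(2^h)<\infty$.

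**Remark 2.2** The mixing rate in (A3) is much weaker than the summability assumed for the strong rate and the CLT in [3]. On the other hand, mixing refers here to whole curves, and (A3) imposes a path regularity that [3] does not.

**Theorem 2.1**

(a) *Assume* (A1). *For every $B$, every $t>0$ and every integer $h\ge0$,*

$$P(R_m>3t)\le P(R_m>t)^2+\varepsilon_hP(R_m>t)+P(D_m>2^{-h-1}t). \tag{2.1}$$

*For every $q\ge1$ there is $C=C(q,r)$ such that*

$$EM_m^q\le C\{(EM_m)^q+ED_m^q\}. \tag{2.2}$$

(b) *Assume* (A1), (A2)(i) *and $B=\mathbb R$. For every $q\ge2$ there is $C=C(q,r)$ such that*

$$E\max_{j\le m}|S_j|^q\le C\Big\{\Big(\sum_{j=1}^mEX_j^2\Big)^{q/2}+E\max_{j\le m}|X_j|^q\Big\}. \tag{2.3}$$

(c) *If $r$ is a rate with $\sum_hr(2^h)=\infty$, then some centered stationary real Gaussian sequence has rate $r$ and satisfies $ES_m^2/m\to\infty$. For this sequence* (2.3) *fails for every $q\ge2$.*

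Examples of the kind in (c) are classical. We give one so that the equivalences below hold for every rate.

Call $B$ a *mixed Lebesgue space* if it is isomorphic to a closed subspace of a separable space $L^{p_1}(\mu_1;L^{p_2}(\mu_2;\cdots L^{p_d}(\mu_d)))$, with σ-finite measures and $1\le p_i<\infty$. This class contains the Lebesgue, Sobolev, Besov and Triebel–Lizorkin spaces whose integrability and summability indices lie in $[1,\infty)$.

**Theorem 2.2** *Let $B$ be a mixed Lebesgue space, and assume* (A1) *and* (A2)(i). *For every $1\le q<\infty$ there is $C=C(B,q,r)$ such that*

$$EM_m^q\le C\,E\|S_m^*\|^q. \tag{2.4}$$

*If* (A2)(ii) *holds and $m^{-1/2}S_m^*$ converges in distribution, then $\{X_j\}$ satisfies the CLT. If in addition $E\|X_1\|^2<\infty$, it satisfies the LIL.*

Recall that $B$ has *type 2* if $E\|\sum\xi_jb_j\|^2\le C\sum\|b_j\|^2$ for all finite families $b_j\in B$, where the $\xi_j$ are independent random signs.

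**Theorem 2.3** *Let $B\ne\{0\}$ be a separable Banach lattice and let $r$ be a rate. The following are equivalent.*

(a) *$B$ has type 2 and $\sum_hr(2^h)<\infty$.*

(b) *There is $C$ such that every centered sequence in $B$ with rate $r$ satisfies*

$$EM_m^2\le C\sum_{j=1}^mE\|X_j\|^2,\qquad m\ge1. \tag{2.5}$$

(c) *Every centered strictly stationary sequence in $B$ with rate $r$ and $E\|X_1\|^2<\infty$ satisfies the CLT.*

*When these conditions hold, every sequence in* (c) *also satisfies the LIL.*

**Theorem 2.4** *Assume* (A3)–(A5), *and let $\sigma^2(x)=\lim_m m^{-1}\operatorname{Var}\sum_{j\le m}e^{(j)}(x)$. Then:*

(a) *$E\|\hat g_{m,n}-g\|_\infty^q=O(m^{-q/2})$ for every $q\ge2$ with $E\|e^{(1)}\|_{(\alpha)}^q<\infty$;*

(b) *$m^{1/2}(\hat g_{m,n}-g)$ converges in distribution in $C[0,1]$ to a centered Gaussian process with the long-run covariance of $\{e^{(j)}\}$;*

(c) *almost surely,*

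$$\limsup_{m\to\infty}\sqrt{\frac m{2\log\log m}}\,\|\hat g_{m,n}-g\|_\infty=\sup_{0\le x\le1}\sigma(x).$$

## 3 Proofs of the main results

The first lemma collects the principal known results that we use. A lattice is *2-convex* if $\|(\sum b_j^2)^{1/2}\|\le C(\sum\|b_j\|^2)^{1/2}$. It is *$q$-concave* if $(\sum\|b_j\|^q)^{1/q}\le C\|(\sum|b_j|^q)^{1/q}\|$.

**Lemma 3.1**

(a) (Ibragimov [6].) *A real sequence with finite variance that satisfies* (A1) *and* (A2) *has a finite limit $\sigma^2=\lim ES_m^2/m$, and $m^{-1/2}S_m\xrightarrow{d}N(0,\sigma^2)$.*

(b) (Cuny [15].) *A real, centered, strictly stationary, ergodic sequence $\{X_j,j\in\mathbb Z\}$ with finite variance satisfies the LIL if $\sum_mm^{-3/2}\|E(S_m\mid X_j,j\le0)\|_2<\infty$.*

(c) ([12]; [17, Section 10.1].) *$B$ has type 2 if and only if all centered, square integrable i.i.d. sequences in $B$ satisfy the CLT. In any $B$, suppose that the normalized sums $m^{-1/2}S_m^*$ of an i.i.d. sequence converge in distribution. Then $Ef(X_1^*)^2<\infty$ for $f\in B^*$. Also, for each $\epsilon>0$ there is a finitely valued Borel map $\psi:B\to B$ with $E\psi(X_1^*)=0$ and $E\|\sum_{j\le m}(X_j^*-\psi(X_j^*))\|\le\epsilon\sqrt m$ for all $m$.*

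(d) ([17, Chapters 2 and 6].) *For independent centered elements and $q\ge1$,*

$$E(D_m^*)^q\le2^{q+1}E\|S_m^*\|^q,\qquad E\|S_m^*\|^q\le C_q\{(E\|S_m^*\|)^q+E(D_m^*)^q\}.$$

(e) ([18, Sections 1.a, 1.d and 1.f].) *A Banach lattice has type 2 if and only if it is 2-convex and $q$-concave for some $2<q<\infty$. It is then order complete, and it has an equivalent lattice norm for which both constants equal 1.*

(f) (Kolmogorov and Rozanov [19].) *For a Gaussian sequence, the supremum defining $\rho(l)$ may be restricted to finite linear combinations of the variables.*

For $h,a\ge0$ let $I_{h,a}=\{a2^h+1,\dots,(a+1)2^h\}\cap[1,m]$. Let $G_h$ be the union of the sets $I_{h,a}\times I_{h,b}$ with $b\ge a+2$. It contains every pair $(i,j)\in[1,m]^2$ with $j-i\ge2^{h+1}$. For real square integrable variables $U_1,\dots,U_m$, define

$$[U]^2=\sup_{h\ge0}\sum_aE\Big(\sum_{i\in I_{h,a}}U_i\Big)^2.$$

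**Lemma 3.2** *Assume* (A1). *If $U_i\in L^2(\mathcal F_1^i)$ and $V_j\in L^2(\mathcal F_j^m)$, then for every $h\ge0$,*

$$\Big|\sum_{(i,j)\in G_h}\operatorname{cov}(U_i,V_j)\Big|\le\varepsilon_h[U][V].$$

*Proof* The sets $G_l$ decrease in $l$ and are eventually empty. The difference $G_l\setminus G_{l+1}$ is a disjoint union of sets $I_{l,a}\times I_{l,b}$ with $b-a\in\{2,3\}$. The two intervals in such a product are more than $2^l$ apart. Its contribution is therefore at most

$$r(2^l)\Big\|\sum_{i\in I_{l,a}}U_i\Big\|_2\Big\|\sum_{j\in I_{l,b}}V_j\Big\|_2$$

in absolute value. Apply the Cauchy–Schwarz inequality for each of the two values of $b-a$. The contribution of $G_l\setminus G_{l+1}$ is then at most $2r(2^l)[U][V]$. Summing over $l\ge h$ gives the claim. □

The variance bound in the next proof is classical; see Utev [20]. The pathwise inequality for the maximum is used as in Dedecker and Rio [21].

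**Lemma 3.3** *Under* (A1) *and* (A2)(i), *real variables satisfy $EM_m^2\le C(r)\sum_{j\le m}EX_j^2$.*

*Proof* We may assume that $v^2=\sum_{j\le m}EX_j^2$ is finite. Let $K\le m$ be the least nonnegative number such that $ES_I^2\le K\sum_{j\in I}EX_j^2$ for all intervals $I\subset[1,m]$.

Fix $I$, renumber it from 1, and cut it into blocks of length $2^h$. Pairs of equal or adjacent blocks contribute at most $3\cdot2^h\sum_{j\in I}EX_j^2$ to $ES_I^2$. By Lemma 3.2 with $U=V=X$, the other pairs contribute at most $2\varepsilon_hK\sum_{j\in I}EX_j^2$. Hence $K\le3\cdot2^h+2\varepsilon_hK$. Choosing $h$ with $\varepsilon_h\le1/4$ gives $K\le6\cdot2^h$.

Next let $T_i=\max(0,S_1,\dots,S_i)$ and $U_i=T_i-T_{i-1}\ge0$. Since $T_i=S_i$ whenever $U_i>0$,

$$T_m^2\le2\sum_iU_iS_i=2T_mS_m-2\sum_{i<j\le m}U_iX_j .$$

We have $[U]\le\|T_m\|_2$ and $[X]\le\sqrt K\,v$. Bound the terms with $j=i+1$ by the Cauchy–Schwarz inequality, and the other terms by Lemma 3.2 with $h=0$. This gives $\|T_m\|_2\le2(\sqrt K+1+\varepsilon_0\sqrt K)v$. The same argument applies to $\{-X_j\}$. □

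**Lemma 3.4** *Under* (A1), *inequality* (2.1) *holds, and $ER_m^q\le C(q,r)\{(ER_m)^q+ED_m^q\}$ for $q\ge1$.*

*Proof* Call an interval $I\subset[1,m]$ *large* if $\|S_I\|>t$. On $\{R_m>t\}$, let $\tau$ be the smallest right endpoint of a large interval, and let $\tau'$ be the largest left endpoint of a large interval. Off this event put $\tau=\infty$ and $\tau'=-\infty$.

The variable $U_i=1\{\tau=i\}$ is $\mathcal F_1^i$-measurable, and $V_j=1\{\tau'=j\}$ is $\mathcal F_j^m$-measurable. The events in each family are disjoint, so $[U]^2=[V]^2=P(R_m>t)$. By Lemma 3.2,

$$P\big((\tau,\tau')\in G_h\big)\le P(R_m>t)^2+\varepsilon_hP(R_m>t).$$

Suppose that $\|S_I\|>3t$ for some $I$ and that $D_m\le2^{-h-1}t$. Remove from $I$ the indices smaller than $\tau$, and then those larger than $\tau'$. Neither removed interval is large. What remains lies in $[\tau,\tau']$ and has a sum of norm greater than $t$, so it has more than $2^{h+1}$ elements. Thus $\tau'-\tau\ge2^{h+1}$ and $(\tau,\tau')\in G_h$. This proves (2.1).

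For the moment bound we may assume $ED_m^q<\infty$. Then $ER_m^q<\infty$, because $R_m\le mD_m$. Put $\eta=3^{-q}/4$ and $t_0=ER_m/\eta$, and choose $h$ with $\varepsilon_h\le\eta$. For $t>t_0$ we have $P(R_m>t)\le\eta$. Integrating (2.1) against $qt^{q-1}dt$ over $t>t_0$ yields

$$3^{-q}ER_m^q\le t_0^q+2\eta ER_m^q+2^{(h+1)q}ED_m^q .$$

The middle term on the right can be absorbed into the left side. □

Lemmas 3.3 and 3.4 give (2.3), which we use from now on. The next lemma is a self-normalized form of it. It will carry the scalar inequality over to lattices.

**Lemma 3.5** *Let $2<q<\infty$ and $1/\kappa=1/2-1/q$. Let the bounded real pairs $(u_j,v_j)$ satisfy* (A1), *with $v_j\ge0$ and $Eu_jv_j=0$. Put $V=(\sum_{j\le m}v_j^\kappa+\sum_{j\le m}Ev_j^\kappa)^{1/\kappa}$. Then, with $0/0=0$,*

$$E\Big(\frac1V\max_{l\le m}\Big|\sum_{j\le l}u_jv_j\Big|\Big)^q\le C(q,r)\sum_{j\le m}E|u_j|^q .$$

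*Proof* Apart from trivial cases, we may normalize so that $\sum E|u_j|^q=\sum Ev_j^\kappa=1$. Then $V\ge1$, and Hölder's inequality gives $\sum E(u_jv_j)^2\le1$.

For an integer $a\ge1$, let $Z_j^{(a)}=u_jv_j1\{v_j\le2^a\}$. Since $\kappa(1-1/q)\ge1$, Hölder's inequality also gives

$$\sum_j|EZ_j^{(a)}|\le\sum_jE|u_j|v_j1\{v_j>1\}\le\sum_jE|u_j|v_j^{\kappa(1-1/q)}\le1 .$$

Applying (2.3) after centering, we get

$$E\max_{l\le m}\Big|\sum_{j\le l}Z_j^{(a)}\Big|^q\le C\Big(1+\sum_jE|u_j|^qv_j^q1\{v_j\le2^a\}\Big).$$

On $\{2^{a-1}\le V<2^a\}$ we have $Z_j^{(a)}=u_jv_j$ for all $j\le m$. Multiply the last display by $2^{-(a-1)q}$ and sum over $a\ge1$. The total is bounded by a constant, because $\sum_{a:\,2^a\ge v}2^{-aq}v^q\le2$ for all $v\ge0$. □

The following factorization is known; see Pisier [22] and Schep [23]. We include the short finite-dimensional proof. Products and powers of vectors are taken coordinatewise, and $|\cdot|_q$ is the $\ell^q$ norm.

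**Lemma 3.6** *Let $q,\kappa$ be as in Lemma 3.5. Let $\|\cdot\|$ be a lattice norm on $\mathbb R^d$ that is 2-convex and $q$-concave with constants 1. Define $\|v\|_\circ=\sup\{\|uv\|:|u|_q\le1\}$.*

(a) *Every $b\in\mathbb R^d$ can be written as $b=uv$ with $v\ge0$, $|u|_q^q=\|b\|^2$ and $\|v\|_\circ^\kappa\le\|b\|^2$.*

(b) *For finitely many $v_l\ge0$, $\|(\sum_lv_l^\kappa)^{1/\kappa}\|_\circ^\kappa\le\sum_l\|v_l\|_\circ^\kappa$.*

*Proof* (a) By scaling and restricting to the support, assume that $\|b\|=1$ and that no coordinate of $b$ vanishes. By $q$-concavity, $F(y)=\|y^{1/q}\|^q$ is concave and positively homogeneous on $\mathbb R_+^d$. A supergradient $w$ at the interior point $|b|^q$ satisfies $F(y)\le\langle w,y\rangle$ for all $y\ge0$, with equality at $|b|^q$. Testing on the coordinate vectors shows that $w>0$.

Put $u=w^{1/q}b$ and $v=w^{-1/q}$. Then $|u|_q=1$, and $\|u'v\|^q\le\langle w,|u'|^q/w\rangle=|u'|_q^q$ for every $u'$.

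(b) Let $V=(\sum_lv_l^\kappa)^{1/\kappa}$ and $|u|_q\le1$, and put $u_l=u(v_l/V)^{\kappa/q}$. Then $\sum_l|u_l|_q^q\le1$. Since $2+2\kappa/q=\kappa$, we also have $\sum_l(u_lv_l)^2=(uV)^2$. By 2-convexity and Hölder's inequality,

$$\|uV\|^2\le\sum_l|u_l|_q^2\|v_l\|_\circ^2\le\Big(\sum_l\|v_l\|_\circ^\kappa\Big)^{2/\kappa}.\qquad\square$$

**Lemma 3.7** *Let $B$ be arbitrary. Assume* (A1), (A2)(ii), *$E\|X_1\|^2<\infty$, and $ER_m\le A\sqrt m$ for all $m$, where $A>0$. Then, with an absolute constant $C_0$,*

$$\limsup_{m\to\infty}\frac{\|S_m\|}{\sqrt{m\log\log m}}\le C_0A\quad a.s.$$

*Proof* Let $m=2^a$ with $a$ large. Let $N$ and $J$ be the largest powers of two not exceeding $\frac18\log a$ and $a^{1/8}$, respectively. Put $\ell=m/J$ and $t=t_a=2A\sqrt{m/N}$.

Divide the positive integers into consecutive blocks of length $\ell$. Let $R^{(b)}$ be the analogue of $R_\ell$ for block $b$. Let $Z_b$ be the sum over that block if $R^{(b)}\le t$, and $0$ otherwise. Then

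$$M_m\le\max_{b\le J}\|Z_1+\dots+Z_b\|+t+\Delta_a,\qquad\Delta_a=\sum_{b\le J}R^{(b)}1\{R^{(b)}>t\}. \tag{3.1}$$

*Step 1: the discarded blocks.* Write $\xi=\|X_1\|$. Let $R'$ and $R''$ be the analogues of $R_\ell$ for $X_j1\{\|X_j\|\le t\}$ and $X_j1\{\|X_j\|>t\}$. Since $t\ge2A\sqrt\ell$,

$$ER''\le\ell E\xi1\{\xi>t\}\le C\sqrt\ell,\qquad ER'\le ER_\ell+ER''\le C\sqrt\ell .$$

Also $R_\ell1\{R_\ell>t\}\le2R''+2R'1\{R'>t/2\}$. Apply Lemma 3.4 to $R'$ with $q=20$, and use $J\ell=Nt^2/(4A^2)$. This gives

$$\frac{E\Delta_a}{Nt}\le C\Big(tE\xi1\{\xi>t\}+t^{-18}E\xi^{20}1\{\xi\le t\}+(N/J)^9\Big).$$

The last term is summable in $a$. Since $t_{a+2}\ge\sqrt2\,t_a$ for large $a$, the first two terms have sum at most $CE\xi^2$. Hence $\Delta_a=o(Nt)$ a.s.

*Step 2: the retained blocks.* The sequence $r(2^h)$ is monotone and summable, so $hr(2^h)\to0$. Thus $r(\ell)\le1/a$ for large $a$. This bounds the maximal correlation between $(Z_b)_{b\le i}$ and $(Z_b)_{b\ge i+2}$.

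Put $\tau_0=-1$. Let $\tau_{l+1}$ be the smallest right endpoint of an interval $I\subset[\tau_l+2,\infty)$ with $\|\sum_{b\in I}Z_b\|>t$, or $\infty$ if there is none. The event $\{\tau_l=i\}$ depends on $(Z_b)_{b\le i}$. On this event $\tau_{l+l'}=i+1+\tau_{l'}^{(i)}$, where $\tau_{l'}^{(i)}$ is a function of $(Z_b)_{b\ge i+2}$ with the law of $\tau_{l'}$.

Let $\theta_l=E[e^{-N\tau_l/J}1\{\tau_l\le J\}]$. We have $P(\tau_1\le J/N)\le P(R_{m/N}>t)\le1/2$, and so $\theta_1\le(1+e^{-1})/2<0.7$. Summing over the values $i\le J$ of $\tau_l$ gives $\theta_{l+1}\le0.7\,\theta_l+J/a$. With $L=48N>3\log a$, it follows that

$$\pi:=P(\tau_L\le J)\le e^N\theta_L\le a^{1/8}(0.7^L+4J/a)\le5a^{-3/4}.$$

Summing now over the values of $\tau_L$,

$$P(\tau_{2L}\le J)\le\pi^2+J\pi/a\le30a^{-3/2}.$$

By the Borel–Cantelli lemma, a.s. $\tau_{2L}>J$ for all large $a$. In that case every sum $Z_1+\dots+Z_b$ with $b\le J$ splits into at most $2L$ pieces. Each piece runs over an initial part of some $[\tau_l+2,\tau_{l+1}+1]$ and has norm at most $3t$.

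By (3.1), eventually $M_{2^a}\le290Nt\le290A\sqrt{2^a\log a}$. Since $M_m$ is nondecreasing, the lemma follows. □

**Lemma 3.8** *Let $B$ be arbitrary. Assume* (A2) *and $Ef(X_1)^2<\infty$ for all $f\in B^*$. Suppose that for every $\epsilon>0$ we can write $X_j=X_j'+X_j''$, where the pairs $(X_j',X_j'')$ are strictly stationary and satisfy* (A1), *$X_1'$ is centered and finitely valued, and*

$$E\max_{l\le m}\|X_1''+\dots+X_l''\|\le\epsilon\sqrt m,\qquad m\ge1.$$

*Then $\{X_j\}$ satisfies the CLT, with limiting variances $\sigma^2(f)$. If $E\|X_1\|^2<\infty$, it satisfies the LIL.*

*Proof* By Lemma 3.1(a) and the Cramér–Wold device, $m^{-1/2}S_m'$ converges in distribution. Its law is within $\epsilon$ of that of $m^{-1/2}S_m$ in the bounded Lipschitz metric. The laws of $m^{-1/2}S_m$ therefore form a Cauchy sequence in this complete metric, and they converge. By Lemma 3.1(a), each $f\in B^*$ maps the limit to $N(0,\sigma^2(f))$.

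For the LIL, extend the sequence to $j\in\mathbb Z$. It is ergodic because it is mixing. Cutting $[1,m]$ at the powers of two and using Lemma 3.3, we obtain

$$\|E(f(S_m)\mid X_j,j\le0)\|_2\le C\sum_{2^h\le m}r(2^h)2^{h/2}.$$

By (A1), Lemma 3.1(b) applies to every sequence $\{f(X_j)\}$. This gives the lower bound in the LIL.

Now choose $f_1,\dots,f_d$ in the unit ball of $B^*$ such that $\|b\|\le(1+\epsilon)\max_i|f_i(b)|$ on the span of the values of $X_1'$. Then

$$\|S_m\|\le(1+\epsilon)\max_i|f_i(S_m)|+(2+\epsilon)\|S_m''\|.$$

Apply the scalar LIL to the first term, and Lemma 3.7 with $A=2\epsilon$ to the second. The upper limit is thus finite, and letting $\epsilon\to0$ gives the upper bound. □

*Proof of Theorem 2.1* Part (a) is Lemma 3.4, since $M_m\le R_m\le2M_m$. Part (b) follows from (2.2) and Lemma 3.3.

For (c) we use the analytic method of Helson and Sarason [24]. For a constant $0<c\le1/8$, define

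$$H_h(z)=2^{-h}\sum_{l=0}^{2^h-1}z^l,\qquad F_N(z)=\prod_{h=1}^N\big(1+c\,r(2^{h+1})H_h(z)\big).$$

For $z=e^{i\theta}$ with $0<|\theta|\le\pi$, we have $|H_h|\le\min\{1,\pi/(2^h|\theta|)\}$ and $|\operatorname{Im}H_h|\le2^h|\theta|$. Consequently, with absolute constants,

$$\sum_h|\operatorname{Im}H_h|\le C_1,\qquad|F_N|\le C|\theta|^{-1/4}.$$

Let $\zeta^{(N)}$ be the centered stationary Gaussian sequence with spectral density $|F_N|^2$ relative to $d\theta/2\pi$. Its variance is bounded in $N$. Its long-run variance $F_N(1)^2$ tends to infinity.

Fix a lag $l$ with $2^a\le l<2^{a+1}$. Write $F_N=F'F''$, where $F'$ contains the factors with $h<a$. Then $\deg F'<l$, and $|\arg F''|\le2C_1c\,r(l)$ on the circle.

A linear combination of the past and one of the future at lag $l$ have covariance $\int z^lPQ|F_N|^2$ and variances $\int|P|^2|F_N|^2$ and $\int|Q|^2|F_N|^2$. Here $P$ and $Q$ are polynomials with real coefficients. On the circle, $z^lPQ|F'|^2(F'')^2$ is a polynomial in $z$ without constant term, so its integral vanishes. Subtracting it, we see that the covariance is at most

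$$2\sup|\arg F''|\int|P||Q||F_N|^2$$

in absolute value. Take $c\le1/(4C_1)$. By the Cauchy–Schwarz inequality, the correlation is then at most $r(l)$.

Finally choose $N_b$ with $F_{N_b}(1)\ge b2^b$, and let $X_j=\sum_{b\ge1}2^{-b}\zeta_j^{(N_b)}$ with independent sequences $\zeta^{(N_b)}$. Covariances and variances add, so the bound on linear correlations persists. By Lemma 3.1(f), $\{X_j\}$ has rate $r$. Moreover $\liminf_m ES_m^2/m\ge b^2$ for every $b$. For this sequence the right side of (2.3) is $O(m^{q/2})$, so (2.3) fails. □

*Proof of Theorem 2.2* We first show that, in any $B$, if (2.4) holds for one exponent $p\in[1,\infty)$ and all centered sequences with rate $r$, then it holds for every $q$.

Put $\Sigma(t)=\sum_{j\le m}P(\|X_j\|>t)$. Since $P(D_m^*>t)\ge1-e^{-\Sigma(t)}$,

$$P(D_m>t)\le\min\{1,\Sigma(t)\}\le2P(D_m^*>t). \tag{3.2}$$

By Lemma 3.1(d), $ED_m^q\le CE\|S_m^*\|^q$. In view of (2.2), it remains to prove $EM_m\le Ca$, where $a=E\|S_m^*\|$. We may assume $a>0$.

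We have $ED_m^*\le4a$, so $P(D_m^*>t)\le1/4$ for $t\ge16a$. For such $t$, (3.2) gives $\Sigma(t)\le2P(D_m^*>t)$. Therefore

$$\sum_jE\|X_j\|1\{\|X_j\|>16a\}\le2ED_m^*\le8a .$$

Let $X_j'$ be $X_j1\{\|X_j\|\le16a\}$ minus its mean. Then $\|X_j'\|\le32a$ and $\sum_jE\|X_j-X_j'\|\le16a$. The independent sum associated with $\{X_j'\}$ has expected norm at most $17a$. By Lemma 3.1(d), its $p$th moment is at most $Ca^p$. The hypothesis gives $EM_m'\le Ca$, and hence $EM_m\le Ca$.

For $B=\mathbb R$, Lemma 3.3 is (2.4) with exponent 2, so all exponents follow. Suppose next that (2.4) holds in $B$ for all exponents. For finitely valued $X_j$ in $L^p(\mu;B)$, Fubini's theorem gives

$$E\max_{j\le m}\|S_j\|^p\le\int E\max_{j\le m}\|S_j(y)\|_B^p\,d\mu(y)\le C\int E\|S_m^*(y)\|_B^p\,d\mu(y)=CE\|S_m^*\|^p .$$

General $X_j$ with finite $p$th moments are approximated in $p$th mean by centered, finitely valued functions of themselves. So (2.4) holds in $L^p(\mu;B)$ for the exponent $p$, and then for all exponents. Induction on the number of Lebesgue spaces proves (2.4), which clearly passes to subspaces and isomorphic spaces.

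For the limit theorems, take $\psi$ from Lemma 3.1(c) and apply (2.4) with $q=1$ to $X_j-\psi(X_j)$. The hypothesis of Lemma 3.8 then holds. □

*Proof of Theorem 2.3* (a)⇒(b). Renorm $B$ as in Lemma 3.1(e), and suppose that $A=\sum_{j\le m}E\|X_j\|^2$ is finite. In an order complete lattice, Freudenthal's spectral theorem approximates any finite set of vectors by linear combinations of finitely many disjoint positive vectors. We can therefore approximate each $X_j$ in mean square by a centered, finitely valued function of $X_j$, with all values in one such span. It is thus enough to treat finitely valued $X_j$ in a lattice $\mathbb R^d$ as in Lemma 3.6, with a constant independent of $d$.

Use Lemma 3.6(a) to write $X_j=u_jv_j$, where $u_j$ and $v_j$ are functions of $X_j$. Define, coordinatewise,

$$V=\Big(\sum_jv_j^\kappa+\sum_jEv_j^\kappa\Big)^{1/\kappa},\qquad W=\frac{\max_{l\le m}|S_l|}V .$$

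Apply Lemma 3.5 in each coordinate and add the results:

$$E|W|_q^q\le C\sum_jE|u_j|_q^q=CA .$$

The expectations in $V$ are finite sums, so Lemma 3.6(b) gives

$$\|V\|_\circ^\kappa\le\sum_j\|v_j\|_\circ^\kappa+\sum_jE\|v_j\|_\circ^\kappa ,$$

and hence $E\|V\|_\circ^\kappa\le2A$. Now $M_m\le\|WV\|\le|W|_q\|V\|_\circ$ and $2/q+2/\kappa=1$. By Hölder's inequality,

$$EM_m^2\le(CA)^{2/q}(2A)^{2/\kappa}\le C'A .$$

(a)⇒(c), and the LIL. Approximate $X_1$ in mean square by a centered, finitely valued $\psi(X_1)$. Apply (2.5) to $X_j-\psi(X_j)$, and then use Lemma 3.8.

(b)⇒(a) and (c)⇒(a). Independent sequences have every rate. So (b) gives type 2 by definition, and (c) gives it by Lemma 3.1(c). If $\sum_hr(2^h)=\infty$, multiply the sequence in Theorem 2.1(c) by a nonzero vector of $B$. The resulting sequence violates (2.5), and its normalized Gaussian sums are not tight. □

*Proof of Theorem 2.4* Choose $p\ge2$ and $\nu$ with $1/p<\nu<\alpha$. Let $B$ be the fractional Sobolev space with norm

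$$\|u\|_B^p=\int_0^1|u(x)|^p\,dx+\int_0^1\!\!\int_0^1\frac{|u(x)-u(y)|^p}{|x-y|^{1+\nu p}}\,dx\,dy .$$

Direct integration and the Sobolev embedding give $\|u\|_{(\nu-1/p)}\le C\|u\|_B\le C'\|u\|_{(\alpha)}$. The space $B$ is separable, and its Borel σ-field is generated by point evaluations. So the $e^{(j)}$ are square integrable elements of $B$ satisfying (A1) and (A2).

The space $B$ is isometric to a closed subspace of an $L^p$ space, which is a lattice of type 2. Hence (2.5) holds in $B$. As in the preceding proof, the hypothesis of Lemma 3.8 holds in $B$, and therefore also in $C[0,1]$. Thus $\{e^{(j)}\}$ satisfies the CLT and the LIL in both spaces.

By (A4), $\int_{\mathbb R}E_k(x,s)\,ds=1$ and $\int_{\mathbb R}|E_k(x,s)|\,ds\le C$, and $E_k(x,s)=0$ for $|x-s|>C2^{-k}$. So the weights of the estimator sum to 1, have bounded absolute sum, and vanish unless $|x_i-x|\le C\delta$. With $\bar e=m^{-1}\sum_{j\le m}e^{(j)}$, this gives

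$$\|\hat g_{m,n}-g-\bar e\|_\infty\le C\delta^\gamma+C\delta^{\nu-1/p}\|\bar e\|_B. \tag{3.3}$$

Part (a) follows from (3.3), (2.2), (2.5) and (A5).

By (A5) and the limit theorems in $B$, the right side of (3.3) is $o_P(m^{-1/2})$, and it is a.s. $o(\sqrt{\log\log m/m})$. Parts (b) and (c) now follow from the limit theorems in $C[0,1]$. To identify the constant in (c), represent $f\in C[0,1]^*$ by a signed measure. Minkowski's inequality for the Gaussian limit gives $\sigma(f)\le\|f\|\sup_x\sigma(x)$, and point evaluations give the reverse inequality for the supremum. □

## 4 Conclusion and discussion

Ibragimov's condition is the exact requirement on the ρ-mixing rate for Rosenthal's inequality of every order. It is also the exact requirement for the CLT under second moments in Banach lattices of type 2. In model (1.1) it yields uniform limit theorems for Hölder error curves of any positive order, with only two moments. Two observations explain the restrictions on the space.

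First, the comparison (2.4) does not hold in every lattice of type 2, so Theorem 2.3 cannot be reduced to the independent case by that route. Fix $m$, and take a large graph from a regular expander family of fixed degree whose nontrivial normalized eigenvalues are at most $\lambda<1$ in modulus. On functions of the vertices, use the Baernstein-type norm

$$\|b\|^4=\max\sum_l\Big(\sum_{v\in K_l}b_v^2\Big)^2,$$

where the maximum is over families of disjoint vertex sets $K_l$ of diameter at most $m$. Let $\{V_j\}$ be the stationary random walk, and let $X_j$ be the unit vector at $V_j$ multiplied by an independent random sign. This sequence has rate $\lambda^l$.

The first $m$ positions of the walk form a set of diameter at most $m$, so $E\|S_m\|^2=m$. As the graph grows, $m$ independent vertices are pairwise more than $m$ apart with probability tending to 1. Hence $E\|S_m^*\|^2\to\sqrt m$.

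The $\ell^2$-sum over $m$ of these spaces is 2-convex and satisfies a lower 4-estimate, so it has type 2 [18, Section 1.f]. Inequality (2.4) fails there. It therefore fails in $C[0,1]$, which contains every separable Banach space.

Second, we have not decided whether Theorem 2.3 extends to all spaces of type 2. Suppose that (2.5) holds in $B$ for the rate $\lambda^l$. Apply it to $F(V_j)$, where $F$ is a centered $B$-valued function on the graph. In the norm of $L^2(B)$, the triangle inequality gives

$$\|F(V_1)\|\le\sqrt{C/m}\,\|F(V_1)\|+m\,\|F(V_2)-F(V_1)\|.$$

Taking $m\ge4C$ yields a Poincaré inequality that is uniform over the expander family. A full extension would thus show that no expander family embeds coarsely into a space of type 2. We know no proof of that statement; see Mendel and Naor [25] for this circle of questions.
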